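# Hidden Collinearity: A Nearly Quadratic Barrier for Sparse Regression under the Bipartite Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $q$ relevant predictors among $p$, exhaustive subset selection predicts well from about $q\log p$ observations, however collinear the predictors are. Polynomial-time methods are believed to need at least about $q^2$. We derive this barrier from the bipartite planted clique conjecture. If $\alpha>0$ is fixed and $p$ is a large enough power of $q$, then with $q^{2-\alpha}$ observations no polynomial-time estimator, sparse or dense, improves on trivial prediction for all Gaussian designs with unknown covariance. The proof hides an almost exact linear relation among few predictors by means of a chain of suppressor variables. The same construction gives the computational price of collinearity when $p<n$. Under Gaussian errors, the standard error adjusted adaptive lasso with capped weights has squared prediction loss $O(\sigma^2q\sqrt V\log p)$ on every full-rank design whose relevant predictors have variance inflation factors at most $V$. Under the conjecture, no polynomial-time estimator improves this worst-case bound by more than an absolute constant when $2\le V\le q^{2-\alpha}$ and $p$ is a large enough power of $q$.

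**Key Words:** adaptive lasso; average-case reduction; collinearity; planted clique; variance inflation factor.

## 1 Introduction

Collinearity is a main reason why practical variable selection falls short of exhaustive search. Consider the linear model

$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N(\mathbf 0,\sigma^2I_n),$$

where $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ is $n\times p$ and $\boldsymbol\beta$ has at most $q$ nonzero entries. Searching over all subsets of size $q$ gives the loss $\|\mathbf X(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_2^2=O(\sigma^2q\log p)$ for every $\mathbf X$ (Raskutti, Wainwright and Yu, 2011). For prediction, then, the cost of collinearity is computational.

The lasso (Tibshirani, 1996) and the adaptive lasso (Zou, 2006) replace the search by

$$\hat{\boldsymbol\beta}=\arg\min_{\mathbf b}\ \|\mathbf y-\mathbf X\mathbf b\|_2^2+\lambda\sum_{j=1}^pw_j|b_j|. \tag{1}$$

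Qian and Yang (2013) found that weights computed from the OLS estimate can behave badly under collinearity. They multiplied those weights by the OLS standard errors and called the result SEA-lasso. Their simulations raise a basic question. How much of the damage done by collinearity can be repaired by better weights, or by any feasible method?

An answer needs a lower bound that covers all polynomial-time estimators. The bounds of Zhang, Wainwright and Jordan (2014), Foster, Karloff and Thaler (2015), Gupte, Vafa and Vaikuntanathan (2024), and Lin, Mirrokni and Woodruff (2026) apply to estimators with sparse output.

For unrestricted estimators, the closest work is by Buhai, Ding and Tiegel (2024) and Kelner, Koehler, Meka and Rohatgi (2024). They show that nearly $q^2$ observations are needed if sparse principal component analysis with a nearly critical negative spike is hard. That assumption is supported by low-degree calculations. In regression terms, it already says that a near-exact relation among $q$ predictors cannot be detected. Buhai et al. point out that the reduction of Brennan and Bresler (2020) from planted clique problems produces only a vanishing negative spike, which is too weak for this purpose.

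In this article, we obtain undetectable near-exact collinearity from the bipartite planted clique conjecture, for $n$ as large as $q^{2-\alpha}$. Under that conjecture, and for $p$ a large enough power of $q$, there are three consequences.

1. Polynomial-time prediction under Gaussian designs with unknown covariance needs $q^{2-o(1)}$ observations. For bounded coefficients and predictor variances, the exponent 2 is sharp.
2. Below that sample size, no polynomial-time diagnostic can certify that a Gaussian matrix is free of severe collinearity among $q+1$ columns.
3. When $p<n$ and the variance inflation factors are at most $V\in[2,q^{2-\alpha}]$, the best worst-case loss in polynomial time is of order $\sigma^2q\sqrt V\log p$. SEA-lasso with capped weights attains it without knowing $q$ or $V$.

Section 2 gives the assumption and the construction. Section 3 describes the consequences, and section 4 states what remains open. Formal theorems and all proofs are in the Appendix.

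## 2 Hidden Collinearity

### 2.1 Definition

All limits are taken as $q\to\infty$. The other size parameters, including $n$, $p$ and $V$, are integer functions of $q$. They are bounded by a fixed power of $q$ and computable in time polynomial in $q$. The constant $\alpha\in(0,1)$ is fixed and may be taken rational.

Algorithms may be randomized, and they read polynomially many digits of each input. As is customary, we describe reductions with exact normal variables and real arithmetic. Carrying enough digits changes the probabilities below by $o(1)$; see Ma and Wu (2015).

Two sequences of distributions are *indistinguishable* if, for every polynomial-time test, the difference between the two acceptance probabilities tends to zero.

**Assumption BPC.** Let $N,P\ge q$, $K\le N^{1/2-\eta}$ and $M\le P^{1/2-\eta}$ for a constant $\eta>0$. The following two $N\times P$ matrices are indistinguishable:

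- a matrix of independent fair bits;
- the same matrix with its entries in $T\times S$ set to one, where $T$ is a uniformly random set of $K$ rows and $S$ is an independent, uniformly random set of $M$ columns.

This is the bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3), stated with vanishing advantage and a polynomial margin. We use it with $P$ much larger than $N$.

### 2.2 Construction

Fix an integer $r\ge1$, and suppose that $q\le n\le q^{2-\alpha}$ and $p\ge q^8$. Put

$$L=1+\lceil 10(r+1)/\alpha\rceil,\qquad N=\lceil q^{2-\alpha}\rceil,\qquad K=\lfloor q^{1-3\alpha/4}\rfloor,\qquad P=\lfloor p/L\rfloor .$$

The construction has $L$ layers, with parameters

$$\Delta_1=\Big\lfloor\frac q{2K}\Big\rfloor,\quad a_1=\sqrt{\frac{\log p}{5n}};\qquad \Delta_l=\Big\lfloor\frac q{2LK}\Big\rfloor,\quad a_l=\frac{\sqrt{K/N}}{3\log q}\quad(2\le l\le L).$$

Write $k_l=K\Delta_l$, $g_l=a_l\sqrt{k_l}$ and $G_l=g_1g_2\cdots g_l$, with $G_0=1$.

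**Algorithm 1.** (Generate a model matrix with a hidden relation)

1. Draw $\mathbf u,\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_p$ independently from $N(\mathbf 0,I_n)$, and set $\mathbf z_0=\mathbf u$. Reserve $L$ disjoint blocks of $P$ column indices, called layers.

2. For $l=1$ to $L$:

   (a) Choose $N$ disjoint groups of $\Delta_l$ indices uniformly at random from layer $l$. Call their union $S_l$ the *carriers*. Set $\mathbf x_j=\boldsymbol\zeta_j+a_l\mathbf z_{l-1}$ for $j\in S_l$.

   (b) Choose $K$ of these groups uniformly at random. Call their union $\mathcal A_l$ the *active* indices. Set $\mathbf z_l=k_l^{-1/2}\sum_{j\in\mathcal A_l}\boldsymbol\zeta_j$.

3. Set $\mathbf x_j=\boldsymbol\zeta_j$ for all remaining $j$, and output $(\mathbf u,\mathbf X)$.

The hidden coefficient vector is

$$\beta_j=\frac{(-1)^{l-1}}{\sqrt{k_l}\,G_l}\quad\text{for }j\in\mathcal A_l,\qquad \beta_j=0\quad\text{otherwise}. \tag{2}$$

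### 2.3 Rationale for the construction

The active columns of layer $l$ satisfy $k_l^{-1/2}\sum_{j\in\mathcal A_l}\mathbf x_j=g_l\mathbf z_{l-1}+\mathbf z_l$. Each layer therefore measures the noise left by the previous one, as a suppressor variable does in classical regression. The alternating sum telescopes:

$$\mathbf X\boldsymbol\beta=\sum_{l=1}^L(-1)^{l-1}\Big(\frac{\mathbf z_{l-1}}{G_{l-1}}+\frac{\mathbf z_l}{G_l}\Big)=\mathbf u+(-1)^{L-1}\frac{\mathbf z_L}{G_L}. \tag{3}$$

When $n$ is close to $q^2$, one layer reduces the noise by only a small power of $q$. The gains multiply, so a constant number of layers gives any polynomial accuracy.

The difficulty is to hide all the layers at once. A reduction that creates a layer from a planted clique instance does not know that layer's noise, so it cannot create the next layer.

We avoid this by using far more carriers than active columns. The choice of active groups in layer $l-1$ affects no column before layer $l$. A reduction can thus generate the first $l-1$ layers itself, knowing all their noise, and let the unknown rows of a planted clique make that last choice. This removes the layers one at a time, starting from the last.

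## 3 Consequences for Regression

### 3.1 Gaussian designs

Given the random index sets, the rows of $\mathbf X$ are independent normal vectors. Their covariance matrix is the identity plus a matrix of bounded rank. By (3), $\mathbf u$ is essentially a sparse regression function. Under BPC, it nevertheless looks independent of $\mathbf X$ to every polynomial-time method (Theorem 3).

It follows that, for $q\le n\le q^{2-\alpha}$ and $p\ge q^8$, no such method predicts new responses appreciably better than zero does on all these designs (Theorem 1).

The coefficients and predictor variances in these instances are bounded. On that class, with $\sigma=1$, the lasso has average in-sample loss $O(q\sqrt{\log p/n})$ (Wainwright, 2019, Theorem 7.20). Hence $O(q^2\log p)$ observations suffice for a small in-sample loss, and the exponent 2 cannot be raised.

### 3.2 Collinearity diagnostics

Qian and Yang use the condition index of the whole model matrix to decide which weights to apply. For a sparse model, one would rather know the largest condition index among small submodels.

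For a standard normal matrix, the pairwise correlations certify that this index is bounded once $n$ is a large multiple of $q^2\log p$. Under BPC, with $q\le n\le q^{2-\alpha}$ and $p\ge q^8$, not even an inverse-polynomial lower bound on the sparse singular values can be certified (Corollary 1). Earlier results on certification concern the restricted isometry property. See Wang, Berthet and Plan (2016), and the low-degree analysis of Ding, Kunisky, Wein and Bandeira (2021).

### 3.3 SEA-lasso and the variance inflation factors

Now let $p<n$ and $\|\mathbf x_j\|_2^2=n$, and let $\mathbf C_n=\mathbf X^T\mathbf X/n$ be nonsingular. We do not require centered columns. The variance inflation factor of predictor $j$ is $v_j=(\mathbf C_n^{-1})_{jj}\ge1$. Its OLS standard error is $s_j=\sigma\sqrt{v_j/n}$, and its standardized estimate is $t_j=\hat\beta(\mathrm{ols})_j/s_j$. We treat $\sigma$ as known.

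SEA-lasso is (1) with $w_j=1/|t_j|$. The *capped* SEA-lasso uses

$$w_j=1/\max(|t_j|,\tau),\qquad \tau=2\sqrt{\log p}.$$

The adjustment has a simple effect. The weights of all zero coefficients are large enough to dominate the noise, whatever their collinearity. A nonzero coefficient costs $w_j|\beta_j|=O(s_j)$, whatever its size. The loss therefore depends on the standard errors of the relevant predictors, and not on their squares.

Table 1 compares the methods. Under BPC and in the stated range, capped SEA-lasso is minimax among polynomial-time estimators, up to an absolute constant.

**Table 1:** Worst-case loss $\|\mathbf X(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_2^2/\sigma^2$ when $v_j\le V$ for the relevant predictors, $2\le V\le q^{2-\alpha}$ and $p\ge q^{16}$

| Method | Loss | Source |
|---|---|---|
| exhaustive search | $O(q\log p)$ | Raskutti et al. (2011) |
| any polynomial-time estimator, under BPC | $\ge q\sqrt V\log p/100$ | Theorem 2 |
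| capped SEA-lasso | $\le48\,q\sqrt V\log p$ | Theorem 4 |
| SEA-lasso | $O_P(q\sqrt V\log p\log q)$ | Theorem 4 |
| lasso, best $\lambda$ | $\ge\min(p,q^2V)/14$ | Proposition 1 |
| OLS-adaptive lasso, best $\lambda$ | $\ge p/5$ | Proposition 1 |

## 4 Further Extensions

Our lower bounds for general estimators are conditional. They use the unbalanced bipartite conjecture, and we have not derived them from the ordinary planted clique conjecture. The hard covariance matrices have several spikes, so we do not prove the single-spike assumption of Buhai et al. (2024), which also gives stronger bounds on running time. The exponents 8 and 16 in the conditions on $p$ have not been optimized.

Theorem 4 holds for every $V$, but the matching lower bound stops below $V=q^2$. We do not determine the rate for larger $V$. Our results concern prediction; exact recovery of the true model is a separate question.

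## 5 Appendix

Section 5.1 contains the theorems and their proofs. Section 5.2 gives the examples behind the last two rows of Table 1.

### 5.1 Theorems and Proofs

Theorems 1 and 2 are the lower bounds for random and fixed designs. Theorem 3 describes Algorithm 1, and Theorem 4 is the upper bound for SEA-lasso. The conventions of section 2.1 apply to Theorems 1–3.

**Theorem 1.** Assume BPC. Fix $\delta\in(0,1/2)$, and let $q\le n\le q^{2-\alpha}$, $p\ge q^8$ and $\sigma=1$. For every polynomial-time estimator $\hat{\boldsymbol\beta}(\mathbf X,\mathbf y)$, there is a sequence of pairs $(\Sigma,\boldsymbol\beta)$ with the following properties for large $q$:

1. $\Sigma$ is nonsingular, $\max_j\Sigma_{jj}\le2$, and the rank of $\Sigma-I_p$ is bounded by a constant depending only on $\alpha$.
2. $\|\boldsymbol\beta\|_0\le q$, $\|\boldsymbol\beta\|_\infty\le1$ and $\boldsymbol\beta^T\Sigma\boldsymbol\beta\to1$.
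3. If the rows of $\mathbf X$ are independent $N(\mathbf 0,\Sigma)$ vectors, then with probability tending to one,

$$\frac1n\|\mathbf X(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_2^2\ge\frac12-\delta\qquad\text{and}\qquad(\hat{\boldsymbol\beta}-\boldsymbol\beta)^T\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta)\ge1-\delta .$$

The constants $1/2$ and $1$ are the limiting losses of the trivial predictions $\mathbf y/2$ and $0$.

**Theorem 2.** Assume BPC. Let $2\le V\le q^{2-\alpha}$, $p\ge q^{16}$, $n=p+\lfloor q\sqrt V\log p/30\rfloor$ and $\sigma=1$. Consider any polynomial-time estimator, which may know $q$ and $V$. There is a sequence of $n\times p$ matrices $\mathbf X$ and vectors $\boldsymbol\beta$ such that $\|\mathbf x_j\|_2^2=n$, $\lambda_{\min}(\mathbf C_n)\ge1/V$, $\|\boldsymbol\beta\|_0\le q$, and

$$\Pr\Big(\|\mathbf X(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_2^2\ge\frac{q\sqrt V\log p}{100}\Big)\to1 .$$

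In particular, $v_j\le V$ for all $j$ in these designs.

Both theorems rest on the following result.

**Theorem 3.** Fix $r$, and let $q\le n\le q^{2-\alpha}$ and $p\ge q^8$. Let $(\mathbf u,\mathbf X)$ be generated by Algorithm 1, and define $\boldsymbol\beta$ by (2). For large $q$:

1. $\|\boldsymbol\beta\|_0\le q$ and $\|\boldsymbol\beta\|_\infty\le5q^{-1}\sqrt{n/\log p}$.
2. Given the index sets, the rows of $(\mathbf u,\mathbf X)$ are i.i.d. centered normal vectors, and each entry of $\mathbf u-\mathbf X\boldsymbol\beta$ has standard deviation at most $q^{-r}$. The row covariance $\Sigma$ of $\mathbf X$ is nonsingular, with $\max_j\Sigma_{jj}=1+o(1)$ and $\operatorname{rank}(\Sigma-I_p)\le2L$.
3. Under BPC, $(\mathbf u,\mathbf X)$ is indistinguishable from an $n\times(p+1)$ matrix of independent standard normal variables.

We use two standard devices. The first is the second moment bound for sparse mixtures (Ingster, 1997). The second is a rejection kernel (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018).

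**Lemma 1.** Let $\mathbf c_j$ be finitely many fixed vectors with $\|\mathbf c_j\|_2^2\le b$. Let $S$ be a random index set with $|S|\le M$ and $\Pr(U\subseteq S)\le\pi^{|U|}$ for every set $U$. Let $\boldsymbol\zeta_j$ be standard normal vectors, independent of each other and of $S$. The total variation distance between the laws of $(\boldsymbol\zeta_j+\mathbf c_j1\{j\in S\})_j$ and $(\boldsymbol\zeta_j)_j$ is at most $\frac12\{\exp(M\pi e^b)-1\}^{1/2}$.

*Proof.* Let $S'$ be an independent copy of $S$. The second moment of the likelihood ratio is

$$E\exp\Big(\sum_{j\in S\cap S'}\|\mathbf c_j\|_2^2\Big)\le E\prod_{j\in S}\big(1+e^b1\{j\in S'\}\big)\le(1+\pi e^b)^M .$$

The last step expands the product, given $S$. The Cauchy–Schwarz inequality gives the claim. □

**Lemma 2.** Let $\mu=1/\log q$. There is a polynomial-time random map that sends the bit 1 to $N(\mu,1)$ and a fair bit to a law within total variation distance $q^{-\omega(1)}$ of $N(0,1)$.

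*Proof.* Let $\phi$ and $\phi_\mu$ be the densities of $N(0,1)$ and $N(\mu,1)$, and put $\rho=\int(\phi_\mu-2\phi)_+$. The integrand vanishes unless $x>(\log2)/\mu$, so $\rho=q^{-\omega(1)}$.

On input 1, sample from $\phi_\mu$. On input 0, sample from $\psi=(2\phi-\phi_\mu)_+/(1+\rho)$ by rejection from $\phi$. Each trial succeeds with probability at least $1/2$, so stopping after $q$ trials costs at most $2^{-q}$. Since $\|\psi-(2\phi-\phi_\mu)\|_1\le2\rho$, we have $\|(\phi_\mu+\psi)/2-\phi\|_1\le\rho$. □

*Proof of Theorem 3.* We have $k_1\sim q/2$, $k_l\sim q/(2L)$ for $l\ge2$, and $\sum_lk_l\le q$. For large $q$,

$$g_1\ge q^{-1},\qquad g_l^2=\frac{Kk_l}{9N\log^2q}\sim\frac{q^{\alpha/4}}{18L\log^2q}\quad(l\ge2),\qquad |S_l|=N\Delta_l\le q^2 . \tag{4}$$

In particular, $g_l\ge q^{\alpha/10}$ for $l\ge2$.

The coefficients in the first layer equal $1/(a_1k_1)\sim2\sqrt5\,q^{-1}\sqrt{n/\log p}$. For $l\ge2$, the absolute ratio of a coefficient in layer $l$ to this value is $\sqrt{k_1/k_l}/(g_2\cdots g_l)\to0$. Since $2\sqrt5<5$, part 1 follows.

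Given the index sets, Algorithm 1 applies the same linear map to each row of $(\mathbf u,\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_p)$. Also $\mathbf z_L\sim N(\mathbf 0,I_n)$ and $G_L\ge q^{-1+(L-1)\alpha/10}\ge q^r$. The bound on $\mathbf u-\mathbf X\boldsymbol\beta$ now follows from (3).

For fixed $\mathbf u$, the map from the $\boldsymbol\zeta_j$ to the $\mathbf x_j$ is triangular with unit diagonal, so $\Sigma$ is nonsingular. Each diagonal entry of $\Sigma$ is $1$ or $1+a_l^2$, and $a_l\to0$. The range of $\Sigma-I_p$ lies in the span of the indicator vectors of the sets $S_l$ and $\mathcal A_l$. This proves part 2.

For part 3 we use a hybrid argument (Goldwasser and Micali, 1984). Let $\mathcal D_l$ be the law of $(\mathbf u,\mathbf X)$ when step 2 is run only for layers $1,\dots,l$. Then $\mathcal D_L$ is the law in the theorem and $\mathcal D_0$ is standard normal. Since $L$ is a constant, it suffices to show that $\mathcal D_{l-1}$ and $\mathcal D_l$ are indistinguishable for each $l$.

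*The first layer.* Condition on $\mathbf u$. With probability tending to one, $\|\mathbf u\|_2^2\le2n$, and then $\|a_1\mathbf u\|_2^2\le\frac25\log p$. Apply Lemma 1 with $M=q^2$ and $\pi=q^2/P$. Because $q^4\le p^{1/2}$,

$$M\pi e^b\le q^4p^{2/5}/P=O(p^{-1/10}).$$

Thus the total variation distance between $\mathcal D_0$ and $\mathcal D_1$ tends to zero.

*A layer $l\ge2$.* Take an instance of the problem in Assumption BPC with parameters $N$, $P$, $K$ and $M=N\Delta_l$. These are admissible, since $K\le N^{1/2-\alpha/8}$ and $M\le q^2\le P^{1/3}$.

Apply Lemma 2 independently to every entry. Up to total variation distance $o(1)$, the resulting matrix $\mathbf B$ is

$$\mathbf B=\mathbf W\quad\text{(no clique)},\qquad \mathbf B=\mu\mathbf 1_T\mathbf 1_S^T+\mathbf W\quad\text{(planted clique)}.$$

Here $\mathbf W$ has independent standard normal entries and is independent of $(T,S)$.

Independently of $\mathbf B$, run Algorithm 1 through step 2(a) of layer $l-1$. This produces $\mathbf u$ and all columns of the first $l-1$ layers. It does not require choosing the active groups of layer $l-1$.

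Let $J_1,\dots,J_N$ be the groups of that layer, and let $\mathbf H$ be the $n\times N$ matrix with columns

$$\mathbf h_i=\frac1{3\sqrt{N\Delta_{l-1}}}\sum_{j\in J_i}\boldsymbol\zeta_j .$$

The matrix $3\sqrt N\,\mathbf H$ has independent standard normal entries. The operator norm of such a matrix exceeds $\sqrt N+\sqrt n+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Since $n\le N$, we have $\|\mathbf H\|_{\mathrm{op}}\le1$ except with probability $e^{-N/2}$. In the exceptional case the reduction returns an arbitrary output.

Otherwise, draw a fresh $n\times P$ standard normal matrix $\mathbf W'$, and use

$$\mathbf F=\mathbf H\mathbf B+(I_n-\mathbf H\mathbf H^T)^{1/2}\mathbf W'$$

as layer $l$. This way of completing the noise is taken from the Bernoulli rotations of Brennan and Bresler (2020). Fill all remaining columns with fresh standard normal vectors.

Condition on $(T,S)$ and on everything generated for the first $l-1$ layers. The columns of $\mathbf H\mathbf W+(I_n-\mathbf H\mathbf H^T)^{1/2}\mathbf W'$ are then independent $N(\mathbf 0,I_n)$ vectors. If there is no clique, the output therefore has law $\mathcal D_{l-1}$, up to $o(1)$.

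If there is a clique, let $T$ select the active groups, so that $\mathcal A_{l-1}=\bigcup_{i\in T}J_i$. This choice is uniform and independent of the earlier variables, as step 2(b) requires. The columns of $\mathbf F$ indexed by $S$ receive the additional term

$$\mu\mathbf H\mathbf 1_T=\frac{\mu\sqrt{K\Delta_{l-1}}}{3\sqrt{N\Delta_{l-1}}}\,\mathbf z_{l-1}=a_l\mathbf z_{l-1}.$$

The set $S$ is uniform of size $N\Delta_l$, so it has the law of $S_l$. Its division into groups has no effect on $\mathcal D_l$. The output thus has law $\mathcal D_l$, up to $o(1)$.

The reduction runs in polynomial time. By BPC, $\mathcal D_{l-1}$ and $\mathcal D_l$ are indistinguishable. □

**Corollary 1.** Assume BPC. Fix $r$, and let $q\le n\le q^{2-\alpha}$ and $p\ge q^8$. Suppose a polynomial-time algorithm never accepts an $n\times(p+1)$ matrix $\mathbf Z$ for which $\|\mathbf Z\mathbf b\|_2\le q^{-r}$ for some unit vector $\mathbf b$ with $\|\mathbf b\|_0\le q+1$. Then it accepts a standard normal matrix with probability tending to zero.

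*Proof.* Use Theorem 3 with $r+2$ in place of $r$. Take $\mathbf Z=(\mathbf u,\mathbf X)$ and $\mathbf b$ proportional to $(1,-\boldsymbol\beta)$. Then $E\|\mathbf Z\mathbf b\|_2\le\sqrt n\,q^{-r-2}\le q^{-r-1}$, so $\mathbf Z$ is accepted with probability $o(1)$. Now apply part 3. □

The next lemma turns indistinguishability into a bound on prediction.

**Lemma 3.** Assume BPC and fix $\delta\in(0,1/2)$. Let $(\mathbf u,\mathbf X)$ consist of the first $m\ge q$ rows of the output of Algorithm 1 with $r=2$. Let $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon$, with independent standard normal errors. For every polynomial-time $\hat{\mathbf f}=\hat{\mathbf f}(\mathbf X,\mathbf y)\in\mathbb R^m$,

$$\Pr\big(\|\hat{\mathbf f}-\mathbf X\boldsymbol\beta\|_2^2\le(1/2-\delta)m\big)\to0 .$$

*Proof.* By Theorem 3, $E\|\mathbf u-\mathbf X\boldsymbol\beta\|_2\le1/q$. Replacing $\mathbf y$ by $\tilde{\mathbf y}=\mathbf u+\boldsymbol\epsilon$ therefore changes its joint law with $(\mathbf u,\mathbf X)$ and the index sets by at most $1/q$ in total variation.

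Consider the test that takes $(\mathbf u,\mathbf X)$, draws $\boldsymbol\epsilon$, and accepts if

$$\|\hat{\mathbf f}(\mathbf X,\tilde{\mathbf y})-\mathbf u\|_2^2\le(1-\delta)m/2 .$$

By the triangle inequality, its acceptance probability is at least the probability in the lemma, minus $o(1)$.

Suppose instead that $(\mathbf u,\mathbf X)$ is standard normal. Given $(\mathbf X,\tilde{\mathbf y})$, the vector $\mathbf u$ is $N(\tilde{\mathbf y}/2,I_m/2)$. Among balls of a given radius, a spherical normal law gives the most mass to the one centered at its mean. The acceptance probability is thus at most $\Pr(\chi^2_m\le(1-\delta)m)\to0$. Part 3 of Theorem 3 completes the proof. □

*Proof of Theorem 1.* Run Algorithm 1 with $2n$ rows, $r=2$, and $\alpha/2$ in place of $\alpha$. Parts 1 and 2 follow from Theorem 3 for every choice of the index sets.

Split the rows into halves $(\mathbf u,\mathbf X)$ and $(\mathbf u',\mathbf X')$. Lemma 3, applied to $\hat{\mathbf f}=\mathbf X\hat{\boldsymbol\beta}$, shows that the first inequality in part 3 fails with probability $o(1)$.

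For the second inequality, compute $\hat{\boldsymbol\beta}$ from $(\mathbf X,\mathbf u+\boldsymbol\epsilon)$. As in Lemma 3, this change of response costs $o(1)$. Accept if

$$\|\mathbf X'\hat{\boldsymbol\beta}-\mathbf u'\|_2^2\le(1-\delta/2)n .$$

Given the index sets and $\hat{\boldsymbol\beta}$, the entries of $\mathbf X'(\hat{\boldsymbol\beta}-\boldsymbol\beta)$ are independent centered normal variables with variance $(\hat{\boldsymbol\beta}-\boldsymbol\beta)^T\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta)$. Also $E\|\mathbf u'-\mathbf X'\boldsymbol\beta\|_2\le1/q$. If that variance is below $1-\delta$, the test accepts with conditional probability $1-o(1)$.

For a standard normal input, $\mathbf u'$ is independent of $\mathbf X'\hat{\boldsymbol\beta}$. The test then accepts with probability at most $\Pr(\chi_n^2\le(1-\delta/2)n)\to0$. By Theorem 3, the second inequality also fails with probability $o(1)$.

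These probabilities are averages over the index sets. For each $q$, fix index sets for which the probability that either inequality fails is at most its average. They determine $(\Sigma,\boldsymbol\beta)$. □

*Proof of Theorem 2.* Put $m=n-p$ and $p_0=\lfloor\sqrt p\rfloor\ge q^8$. For large $q$, we have $q\le m\le q^{2-\alpha/3}$. Run Algorithm 1 with $m$ rows, $p_0$ columns, $r=2$, and $\alpha/3$ in place of $\alpha$. Denote the resulting matrix and coefficients by $\mathbf X^0$ and $\boldsymbol\beta^0$.

We enlarge $\mathbf X^0$ to a matrix of full column rank. For $1\le j,d\le p_0$, form the column

$$\begin{pmatrix}\mathbf x_j^0\\ (V-1)^{-1/2}\|\mathbf x_j^0\|_2\,\mathbf e_{j,d}\end{pmatrix}\in\mathbb R^{m+p},$$

where the $\mathbf e_{j,d}$ are distinct coordinate vectors of $\mathbb R^p$. Add $p-p_0^2$ columns that are zero in the upper block and equal to the unused coordinate vectors in the lower block.

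Every column has at least a fraction $1/V$ of its squared norm in a row of its own. After the columns are scaled to norm $\sqrt n$, we therefore have $\mathbf C_n\succeq I_p/V$. Scaling a column and inversely scaling its coefficient changes neither sparsity nor loss, so we continue with the unscaled columns.

For each $j$ with $\beta_j^0\ne0$, choose $d_j$ uniformly and independently. Give column $(j,d_j)$ the coefficient $\beta_j^0$, and give all other columns the coefficient zero. The upper block of the response is then $\mathbf X^0\boldsymbol\beta^0$ plus noise, whatever the $d_j$ are.

We next show that the lower block carries almost no information. With probability tending to one, $\|\mathbf x_j^0\|_2^2\le2m$ for all $j$. On this event, part 1 of Theorem 3 bounds each squared mean in the lower block by

$$\frac{2m}{V-1}\cdot\frac{25m}{q^2\log p_0}\le\frac{100m^2}{q^2V\log p_0}\le\frac{\log^2p}{9\log p_0}\le\frac12\log p_0$$

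for large $q$. Apply Lemma 1, given $(\mathbf X^0,\boldsymbol\beta^0)$, with $M=q$, $\pi=1/p_0$ and $b=\frac12\log p_0$. Since $M\pi e^b\le q^{-3}$, the lower block can be replaced by fresh standard normal noise at a cost of $o(1)$ in total variation.

After this replacement, the first $m$ coordinates of the fitted vector $\mathbf X\hat{\boldsymbol\beta}$ are a polynomial-time randomized function of $\mathbf X^0$ and the upper response. By Lemma 3 with $\delta=0.1$, their squared distance from $\mathbf X^0\boldsymbol\beta^0$ exceeds $0.4m$ with probability tending to one. This event does not involve the $d_j$, so the same conclusion holds before the replacement.

The full loss is at least this squared distance, and $0.4m\ge q\sqrt V\log p/100$ for large $q$. Finally, fix a realization of the design and coefficients for which the conditional probability of a smaller loss is at most its average. □

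We now turn to the upper bound, which needs no conjecture.

**Theorem 4.** In the setting of section 3.3, let $\mathcal A=\{j:\beta_j\ne0\}$, $q=|\mathcal A|\ge1$ and $Q=\sum_{j\in\mathcal A}\sqrt{v_j}$. Take $\lambda=8\sigma\sqrt n\log p$ in (1).

1. With probability at least $1-2/p$, capped SEA-lasso satisfies
$$\|\mathbf X(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_2^2\le48\,\sigma^2Q\log p .$$
2. For $\delta\in(0,1)$, with probability at least $1-\delta-2/p$, SEA-lasso satisfies the same bound multiplied by $\{2+\log(q/\delta)\}/\delta$.

*Proof of Theorem 4.* Let $\Pi$ be the projection onto the span of the columns in $\mathcal A$. We split the noise by $\Pi$, as in Dalalyan, Hebiri and Lederer (2017).

A standard normal variable exceeds $\tau$ in absolute value with probability at most $p^{-2}$. A union bound over $2p$ variables shows that, with probability at least $1-2/p$,

$$\max_j|t_j-\beta_j/s_j|\le\tau,\qquad\max_{j\notin\mathcal A}|\mathbf x_j^T(I-\Pi)\boldsymbol\epsilon|\le\sigma\sqrt n\,\tau,\qquad\|\Pi\boldsymbol\epsilon\|_2^2\le\sigma^2q\tau^2 . \tag{5}$$

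Assume (5), and put $\mathbf d=\hat{\boldsymbol\beta}-\boldsymbol\beta$. The definition (1) gives

$$\|\mathbf X\mathbf d\|_2^2+\lambda\sum_jw_j|\hat\beta_j|\le2\boldsymbol\epsilon^T\mathbf X\mathbf d+\lambda\sum_{j\in\mathcal A}w_j|\beta_j| .$$

Since $(I-\Pi)\mathbf x_j=\mathbf 0$ for $j\in\mathcal A$,

$$2\boldsymbol\epsilon^T\mathbf X\mathbf d\le\frac12\|\mathbf X\mathbf d\|_2^2+2\sigma^2q\tau^2+2\sigma\sqrt n\,\tau\sum_{j\notin\mathcal A}|\hat\beta_j| .$$

For $j\notin\mathcal A$, both kinds of weight satisfy $w_j\ge1/\tau$. As $\lambda=2\sigma\sqrt n\,\tau^2$, the last sum is absorbed by the penalty. Writing $R_j=w_j|\beta_j|/s_j$, we obtain

$$\|\mathbf X\mathbf d\|_2^2\le16\,\sigma^2\log p\,\Big(q+\sum_{j\in\mathcal A}\sqrt{v_j}\,R_j\Big). \tag{6}$$

For capped weights, (5) gives $R_j\le(|t_j|+\tau)/\max(|t_j|,\tau)\le2$. Since $q\le Q$, part 1 follows.

For the original weights, $R_j=|\theta|/|\theta+Z|$, where $\theta=\beta_j/s_j$ and $Z$ is standard normal. For $x\ge2$,

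$$\Pr(R_j>x)\le\frac{2|\theta|}x\,\phi(\theta/2)\le\frac{4\phi(1)}x<\frac1x .$$

Hence $\max_{j\in\mathcal A}R_j\le2q/\delta$ except with probability $\delta/2$. Also $E\min(R_j,2q/\delta)\le2+\log(q/\delta)$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{j\in\mathcal A}\sqrt{v_j}\,R_j\le\frac{2Q}\delta\{2+\log(q/\delta)\}.$$

Substituting in (6) proves part 2. □

### 5.2 Two examples for section 3.3

The following examples show that tuning $\lambda$ cannot replace the standard error adjustment. The first uses the conflict between noise and large-signal bias studied by Bellec (2018).

**Proposition 1.** Let $\sigma=1$, $2q\le p<n$ and $q\to\infty$.

1. For $V\ge2$, there are models with all $v_j\le V$ in which, with probability tending to one, every point on the lasso path has loss at least $\min(p,q^2V)/14$.
2. Fix $\gamma>0$ and take $w_j=|\hat\beta(\mathrm{ols})_j|^{-\gamma}$. There are models with $v_j=1$ for the relevant predictors in which, with probability tending to one, every point on the path of (1) has loss at least $p/5$.

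*Proof.* Use unit columns and write the penalty as $2\lambda\sum_jw_j|b_j|$. These changes only reparametrize the paths. Let $\mathcal A=\{1,\dots,q\}$ and $\mathbf d=\hat{\boldsymbol\beta}-\boldsymbol\beta$.

For part 1, take the inactive columns to be orthonormal and orthogonal to the active ones. Give the active columns a common negative correlation, chosen so that their Gram matrix has eigenvalue $1/\{q(V-1)\}$ in the direction $\mathbf 1$. Its other eigenvalues are at least one, so $v_j\le V$. Set $\beta_j=\sqrt{pV}$ on $\mathcal A$. There are three cases.

- If $\lambda\le1$, the inactive columns contribute at least $\sum_{j>q}(|\mathbf x_j^T\boldsymbol\epsilon|-1)_+^2$ to the loss. The terms are i.i.d. with mean greater than $1/7$. The sum therefore exceeds $p/14$ with probability tending to one.
- If $\hat\beta_j\le0$ for some $j\in\mathcal A$, the loss is at least $d_j^2/v_j\ge p$.
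- Otherwise, $\mathbf x_j^T(\boldsymbol\epsilon-\mathbf X\mathbf d)=\lambda>1$ for all $j\in\mathcal A$. Sum these equations and use $\|\sum_{j\in\mathcal A}\mathbf x_j\|_2=(V-1)^{-1/2}$. This gives $\|\mathbf X\mathbf d\|_2\ge q\sqrt{V-1}-|Z|$, where $Z$ is standard normal and does not depend on $\lambda$. When $|Z|\le q/2$, the loss is at least $q^2V/8$.

For part 2, take orthonormal active columns with $\beta_j=\sqrt p$. In their orthogonal complement, place $\lfloor(p-q)/2\rfloor$ pairs $(\mathbf e_i,\ \mathbf e_i\cos\vartheta+\mathbf e_i'\sin\vartheta)$, where the $\mathbf e_i$ and $\mathbf e_i'$ are orthonormal. Add one further orthogonal column if needed.

Put $\lambda_0=|\hat\beta(\mathrm{ols})_1|^{1+\gamma}$, which does not depend on $\vartheta$. If $\lambda\ge\lambda_0$, then $\hat\beta_1=0$ and the loss is at least $p$. If $\lambda<\lambda_0$, the optimality conditions give

$$|\mathbf e_i^T(\boldsymbol\epsilon-\mathbf X\mathbf d)|\le\lambda_0\,\big|\mathbf e_i^T\boldsymbol\epsilon-(\mathbf e_i')^T\boldsymbol\epsilon\cot\vartheta\big|^{-\gamma}.$$

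The right side tends to zero almost surely as $\vartheta\to0$. The lower limit of the smallest loss over $\lambda<\lambda_0$ is therefore at least $\sum_i(\mathbf e_i^T\boldsymbol\epsilon)^2$. This sum exceeds $0.24p$ with probability tending to one. Choosing $\vartheta$ small enough for each $q$ completes the proof. □
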